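# Limits of Infinite-Horizon Differential Privacy for Quantized Nash Equilibrium Seeking in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much differential privacy is compatible with exact distributed Nash equilibrium seeking in strictly monotone aggregative games with $N\ge2$ players. An eavesdropper sees all messages, and the players share no secret. Two games are adjacent if they differ in one cost function whose gradient is unchanged in some neighborhood of the equilibrium, and one guarantee must cover all adjacent pairs. Stochastic event-triggering with stochastic quantization was recently reported to give $(0,\delta)$-privacy with $\delta<1$ over infinitely many iterations in this setting. We prove that every algorithm that converges in all such games and has a countable message alphabet has $\delta=1$, for every player and every finite $\epsilon$. With real-valued messages, levels $\delta_1,\dots,\delta_N\in[0,1]$ are achievable if and only if $\sum_i(1-\delta_i)\le1$. The best common level is therefore exactly $1-1/N$. Quantized algorithms attain this level when the radius of the neighborhood is prescribed, and approach it when a strong monotonicity modulus is prescribed.

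## 1 Introduction

In an aggregative game, the cost of a player depends on its own decision and on the average decision. Distributed Nash equilibrium (NE) seeking requires the players to exchange messages, from which an eavesdropper can learn about their costs.

Ye et al. [2] obtained differential privacy for this problem by adding noise, at the price of a residual error. In distributed optimization, Nozari et al. [3] showed that vanishing message noise cannot make an asymptotically stable algorithm private. To reconcile privacy with exact convergence, Wang and Nedić [4] compared only cost functions that behave alike near the NE. Adjacent games then have the same NE, so revealing it is harmless.

Randomized quantization is another source of privacy. It gives $(0,\delta)$ guarantees for a single iteration [5, 6], but their sum over all iterations is uninformative. Meng and Ma [1] combined a stochastic quantizer with a stochastic event-trigger. For strictly monotone games and the adjacency just described, they state that exact convergence and an infinite-horizon level $\delta<1$ hold together. This raises the question of how small $\delta$ can be made by the best trigger and quantizer.

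We know of no published lower bound for this problem. The closest results concern secure computation. Kushilevitz [7] and Beaver [8] characterized the finite functions that two parties can compute privately. The stopping-time arguments of [9, 10] show that the remaining functions force some positive statistical error. These results give neither the optimal $\delta$ nor a distinction between quantized and real-valued messages. Our proofs use that stopping-time idea, the augmented indexing idea of [11], and the direct product technique of [12, 13].

The contributions are as follows. All concern an eavesdropper who sees every message and players who share no secret.

1) No trigger or quantizer gives any $\delta<1$ for all adjacent pairs while converging in all strictly monotone games (Corollary 1). Hence the convergence theorem and the infinite-horizon privacy theorem of [1] cannot both hold. This follows from a lower bound on the number of bits needed to reach a fixed accuracy in quadratic games (Theorem 2).

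2) With arbitrary messages, exact convergence forces $\sum_i(1-\delta_i)\le1$ for every finite $\epsilon$. This holds already for arbitrarily small perturbations of a well-conditioned quadratic game. If adjacent gradients must agree within distance $\alpha$ of the NE, the bound weakens only by $O(\alpha^c)$, for fixed $N$ and $\epsilon$ and some $c>0$ (Theorem 3).

3) A random-leader algorithm with real-valued messages attains every point of this region. Three-symbol messages attain it when $\alpha$ is prescribed, and approach it when a strong monotonicity modulus is prescribed (Theorem 1).

**Notations.** Logarithms are natural. $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ denote entropy, mutual information, relative entropy and total variation distance. Conditional relative entropies are averaged over the conditioning variables. The overlap of two laws is $\mathrm{ov}(P,P')=1-\mathrm{TV}(P,P')$, which is the mass of their minimum $P\wedge P'$.

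## 2 Preliminaries and Problem Formulation

### 2.1 Aggregative Game

There are $N\ge2$ players on a connected undirected graph. Player $i$ chooses $x_i$ in a public compact interval $\Omega_i$ with nonempty interior. After translation and a common rescaling, we assume $\Omega_i\supseteq[-1,1]$. Put $\Omega=\prod_i\Omega_i$ and $\bar x=\frac1N\sum_ix_i$, and let $\bar\Omega$ be the range of $\bar x$. The cost of player $i$ is $f_i(x_i,\bar x)$. Its derivative in the player's own decision is $F_i(x_i,\bar x)$, where

$$F_i(x_i,u)=\partial_1f_i(x_i,u)+\tfrac1N\partial_2f_i(x_i,u).$$

Write $\phi(\mathbf x)=(F_i(x_i,\bar x))_{i=1}^N$. We use the assumptions of [1], with costs defined on all of $\mathbb R^2$.

**Assumption 1.** Each $f_i$ is continuously differentiable, and convex in $x_i$ on $\Omega_i$.

**Assumption 2.** Each $F_i$ is Lipschitz in $u\in\bar\Omega$, uniformly in $x_i\in\Omega_i$.

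**Assumption 3.** $(\phi(\mathbf x)-\phi(\mathbf y))^T(\mathbf x-\mathbf y)>0$ for all distinct $\mathbf x,\mathbf y\in\Omega$.

Let $\mathcal G_0$ be the class of these games. For $\mu>0$, let $\mathcal G_\mu$ be the subclass in which the product in Assumption 3 is at least $\mu\|\mathbf x-\mathbf y\|_2^2$. Each game in $\mathcal G_0$ has a unique NE $\mathbf x^*$, characterized by the variational inequality [14]

$$\phi(\mathbf x^*)^T(\mathbf y-\mathbf x^*)\ge0\quad\text{for all }\mathbf y\in\Omega.\tag{1}$$

Our lower bounds use games with $F_i=\rho u+g_i(x_i)$, where $\rho>0$ and $g_i$ is smooth and nondecreasing. These arise, for instance, from $f_i=\frac{\rho N}2u^2+\int_0^{x_i}g_i$.

### 2.2 Differential Privacy

**Definition 1 (Algorithm).** There are a public random seed $R$ and one private seed per player, all independent. At each iteration $k$, player $i$ broadcasts a message to its neighbors and forms a decision $x_i^k$. Both are measurable functions of its cost, its private seed, $R$ and the messages it has received. Seeds and messages lie in standard Borel spaces, and silence counts as a message. The algorithm is *quantized* if the message alphabet is countable. It is *exact on $\mathcal G_\mu$* if $\mathbf x^k\to\mathbf x^*$ in probability for every game in $\mathcal G_\mu$.

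The observation $\Pi$ consists of $R$ and all messages, and $\Pi^T$ is its part up to iteration $T$. The algorithm of [1] is quantized, because each message is either silence or an integer multiple of the quantization interval.

**Definition 2 (Adjacency).** Let $\alpha>0$. Two games in $\mathcal G_0$ are *$\alpha$-adjacent at player $i$* if all other costs coincide and $F_i(x,u)=F_i'(x,u)$ for all $u\in\bar\Omega$ and all $x\in\Omega_i$ with $|x-x_i^*|<\alpha$. They are *$0$-adjacent* if this holds for some $\alpha>0$.

By (1), adjacent games have the same NE, so the relation is symmetric.

**Definition 3 (Differential Privacy).** An algorithm is *$(\epsilon,\delta_i)$-private for player $i$ on $(\mathcal G_\mu,\alpha)$* if

$$\mathbb P(\Pi\in\mathcal O)\le e^\epsilon\,\mathbb P'(\Pi\in\mathcal O)+\delta_i$$

for every measurable $\mathcal O$ and every two games in $\mathcal G_\mu$ that are $\alpha$-adjacent at $i$.

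**Remark 1.** The setting of [1] is $\alpha=\mu=0$ with a common $\delta$. Definition 3 of [1] equates projected gradient steps at points $\iota,\iota'$ near the NE, for all stepsizes. We read it with $\iota=\iota'$, which gives Definition 2. Imposing it also for $\iota\ne\iota'$ would force $F_i$ to vanish on an interval of decisions, which Assumption 3 excludes.

We will use the standard product structure of public communication. List the messages of each iteration in the order of the players.

**Lemma 1.** Let the costs be fixed or drawn independently.

(i) Given a finite initial part of $\Pi$, the pairs (cost, private seed) of the players are independent.

(ii) Given that part and all costs, the law of a player's next message or current decision depends on the costs only through its own.

(iii) Suppose that the algorithm is quantized, or that each cost ranges over a finite set. Then $\Pi^T$ has a density of the form $\prod_i\psi_i(f_i,\Pi^T)$ with respect to a measure that does not depend on the costs.

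**Proof.** A message is a function of the sender's pair and the earlier observation. Conditioning on it therefore changes only the sender's factor in a product law. Induction gives (i) and (ii). For (iii), dominate each message kernel by counting measure, or by its average over the sender's possible costs, and multiply the densities. ∎

## 3 Differentially Private Distributed NE Seeking

### 3.1 Privacy-Preserving Mechanism

A leader $\ell$ is drawn with probabilities $p_1,\dots,p_N$. The other players, called followers, describe their gradients to it. The leader announces only information about the NE. With finitely many symbols, the difficulty is that the time at which the leader knows enough to speak can itself reveal its cost.

Each player produces one stream of symbols. The streams are relayed along a fixed spanning tree in round-robin time slots. The leader relays nothing, since no follower needs another follower's stream. Thus, apart from $R$, the observation is determined by $\ell$, the followers' costs and the leader's stream.

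In the quantized modes below, follower $j$ sends self-delimiting binary codes of rational polynomials $F_j^{(1)},F_j^{(2)},\dots$. Here $F_j^{(t)}$ is the first polynomial in a fixed enumeration that is within $2^{-t}$ of $F_j$ on $\Omega_j\times\bar\Omega$. Let $\phi^{(t)}$ be the map formed from these polynomials and the exact $F_\ell$.

### 3.2 Algorithm Design

**Algorithm 1 (Random-leader NE seeking).**

**Initialization.** Draw $\ell$ using the public seed.

**Communication.** Use one of three modes.

- **Mode A (real-valued messages).** Each follower sends one real number encoding its cost, through a Borel injection of $C^1(\mathbb R^2)$ into $\mathbb R$. The leader announces $\mathbf x^*$.

- **Mode B (given $\alpha>0$).** Fix an enumeration of the pairs $(t,\mathbf w)$, with $t\in\mathbb N$ and $\mathbf w$ in a countable dense subset of $\Omega$. In stage $m=1,2,\dots$, put $r_m=\alpha2^{-m-1}$. The leader examines the pairs in order, waiting for $\phi^{(t)}$ when necessary. It announces the index of $\mathbf w$ for the first pair that meets the triggering condition
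$$\phi^{(t)}(\mathbf y)^T(\mathbf y-\mathbf w)>Nr_m2^{-t}\quad\text{for all }\mathbf y\in\Omega\text{ with }\|\mathbf y-\mathbf w\|_\infty=r_m.\tag{2}$$

- **Mode C (given $\mu>0$ and $\eta\in(0,1)$).** In stage $m=1,2,\dots$, the leader waits for $\phi^{(t)}$, where $t$ is the least positive integer with $2^{-t}\le\eta\mu4^{-m}/(2N)$. It takes the lexicographically least solution $\hat{\mathbf x}$ of (1) for $\phi^{(t)}$. It announces the stochastically quantized values $2^{-m}\lfloor2^m\hat x_i+U_i\rfloor$, with fresh private $U_i$ uniform on $[0,1)$.

**Decision update.** Player $i$ projects the $i$th coordinate of the latest announcement onto $\Omega_i$. Before the first announcement it plays $0$.

Modes B and C use only the symbols $0$, $1$ and silence. The solution in Mode C exists because $\phi^{(t)}$ is continuous and $\Omega$ is compact and convex.

## 4 Convergence and Privacy Analysis

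**Theorem 1.** For every probability vector $(p_i)$ and every player $i$, the following hold.

(a) Mode A is exact on $\mathcal G_0$ and $(0,1-p_i)$-private for $i$ on $(\mathcal G_0,0)$.

(b) Mode B is exact on $\mathcal G_0$ and $(0,1-p_i)$-private for $i$ on $(\mathcal G_0,\alpha)$.

(c) Mode C is exact on $\mathcal G_\mu$ and $(0,1-p_i+\eta)$-private for $i$ on $(\mathcal G_\mu,0)$.

**Proof.** Take two games adjacent at $i$. The event $\ell\ne i$ contributes at most $1-p_i$ to the total variation distance between their observations. For privacy it remains to compare the leader's streams when $\ell=i$.

**Case I: Mode A.** All players learn $\mathbf x^*$, and the leader's stream is the same in both games.

**Case II: Mode B.** We first show that (2) implies

$$\|\mathbf x^*-\mathbf w\|_\infty<r_m.\tag{3}$$

Condition (2) gives $\phi(\mathbf y)^T(\mathbf y-\mathbf w)>0$ at every tested point $\mathbf y$. If (3) fails, some tested point lies on the segment from $\mathbf w$ to $\mathbf x^*$. If this point is $\mathbf x^*$, we contradict (1). Otherwise $\mathbf y-\mathbf w$ is a negative multiple of $\mathbf y-\mathbf x^*$. This is also a contradiction, since monotonicity and (1) give $\phi(\mathbf y)^T(\mathbf y-\mathbf x^*)\ge0$.

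Next, every stage ends. By Assumption 3 and compactness, $\phi(\mathbf y)^T(\mathbf y-\mathbf x^*)$ has a positive lower bound on $\{\mathbf y\in\Omega:\|\mathbf y-\mathbf x^*\|_\infty\ge r_m/2\}$. Hence (2) holds when $\mathbf w$ is close enough to $\mathbf x^*$ and $t$ is large. Convergence follows from (3).

Finally, suppose that a pair meets (2) in one of the two games. By (3), every tested point has $|y_i-x_i^*|<2r_m<\alpha$. The two gradients agree there, so the pair meets (2) in the other game too. The announcements and their times are therefore identical.

**Case III: Mode C.** The two variational inequalities and strong monotonicity give

$$\mu\|\hat{\mathbf x}-\mathbf x^*\|_2^2\le(\phi(\hat{\mathbf x})-\phi^{(t)}(\hat{\mathbf x}))^T(\hat{\mathbf x}-\mathbf x^*).$$

Thus $\|\hat{\mathbf x}-\mathbf x^*\|_1\le N2^{-t}/\mu\le\eta4^{-m}/2$, which proves convergence. Use the same uniform variables in both games. The announcements of stage $m$ then differ with probability at most $2^m\|\hat{\mathbf x}-\hat{\mathbf x}'\|_1\le\eta2^{-m}$. The waiting times depend only on the followers, so the streams differ with probability at most $\eta$. ∎

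**Remark 2.** Algorithm 1 is not designed to be efficient, and it exposes every player except one. Its purpose is to show that the bounds of the next section are sharp.

## 5 Privacy Limits

### 5.1 Quantized Messages

Label the protected player $1$ and any other player $2$. Let $\Gamma(g,s)$ be the game

$$F_1=u+g(x_1),\qquad F_2=u+s,\qquad F_l=u+x_l\quad(l\ge3).$$

If $g'\ge\theta$ with $\theta\in(0,1]$, then $\Gamma(g,s)\in\mathcal G_{\theta/(2N)}$. Indeed, the Cauchy–Schwarz inequality applied to $v_2=\sum_lv_l-\sum_{l\ne2}v_l$ gives

$$\frac1N\Big(\sum_lv_l\Big)^2+\sum_{l\ne2}v_l^2\ge\frac{\|\mathbf v\|_2^2}{2N}.$$

For $z\in[0,\frac14]$ and $s\in[0,\frac1{4N}]$, let $\Gamma_{z,s}$ be the quadratic game with $g(x)=x-z$. All these games have the same Jacobian. Their equilibria are interior and equal to

$$x_1^*=z+s,\qquad x_2^*=-z-(2N-1)s,\qquad x_l^*=s\quad(l\ge3).\tag{4}$$

**Theorem 2.** Let $\epsilon,\delta,\beta,\alpha,\mu\ge0$ with $\kappa=1-\delta-\beta>0$, and put $M=\lceil4e^\epsilon/\kappa\rceil$. Consider a quantized algorithm that is $(\epsilon,\delta)$-private for player 1 on $(\mathcal G_\mu,\alpha)$. Suppose that there are an iteration $T$ and a finite set $\mathcal T$ such that, in every game $\Gamma_{z,s}$, the message history $\tau$ up to $T$ satisfies

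$$\mathbb P\Big(\tau\in\mathcal T,\ |x_2^T-x_2^*|<\frac1{8M}\Big)\ge1-\beta.\tag{5}$$

Then, for every integer $n\ge1$ with $8N^2(4M)^n\max\{\alpha,\mu\}\le1$,

$$\ln(M|\mathcal T|+1)\ge\frac{\kappa n}{12M}.\tag{6}$$

**Proof.** The idea is that, for each digit of $s$, some adjacent game makes that digit decisive for the NE. Privacy then forces information about all these digits to be transmitted in the quadratic games as well.

**Part I: The adjacent games.** Let $D_1,D_2,\dots$ be independent and uniform on $\{1,\dots,M\}$. Put

$$\theta_h=\frac{(4M)^{-h}}{4N},\qquad S=\sum_{h\ge1}3D_h\theta_h\in\Big[0,\frac1{4N}\Big],\qquad z_j=\frac j{4M}.$$

Let $e(j,s)$ be the probability that the event in (5) fails in $\Gamma_{z_j,s}$. We will use (5) only through

$$\mathbb E\max_je(j,S)\le\beta.\tag{7}$$

Fix $h\le n$ and put $s_0=\sum_{l<h}3D_l\theta_l$. If $D_h=j$, then $S\in s_0+\theta_h[3j,3j+1]$. Choose a smooth function $\tilde g$, depending only on $D_{<h}$, with $\theta_h\le\tilde g'\le1$ and

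$$\tilde g(x)=x-z_j\quad\text{for }x\in z_j+s_0+\theta_h\big[3j-\tfrac12,\,3j+\tfrac32\big],\qquad j=1,\dots,M.$$

Such a function exists. Between consecutive intervals it must rise by $\theta_h$ over a length $\frac1{4M}+\theta_h$, and this mean slope lies strictly between $\theta_h$ and $1$.

By (4), the games $\Gamma_{z_{D_h},S}$ and $\Gamma(\tilde g,S)$ are $(\theta_h/2)$-adjacent at player 1. Both lie in $\mathcal G_{\theta_h/(2N)}$. By the condition on $n$, the privacy guarantee applies to them.

**Part II: A common posterior.** Let $\hat J$ be the index $j$ that minimizes $|x_2^T+(2N-1)S+z_j|$, and put $O=(R,\tau,\hat J)$. In $\Gamma_{z_j,S}$, the event in (5) implies $\hat J=j$.

For fixed $S$, Lemma 1(ii) shows that the law of $\hat J$ given $(R,\tau)$ does not depend on $g$. The privacy inequality therefore also holds for $O$. By Lemma 1(iii), the density of $O$ in $\Gamma(g,s)$ factors as $\psi(g,O)\Psi(s,O)$. Define

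$$q_h(o,D_{<h})=\frac{\mathbb E[\Psi(S,o)\mathbf 1\{D_h=\hat J(o)\}\mid D_{<h}]}{\mathbb E[\Psi(S,o)\mid D_{<h}]},$$

with $0/0=0$, and write $q_h=q_h(O,D_{<h})$. By Bayes' rule,

$$q_h=\mathbb P(D_h=\hat J\mid O,D_{<h})\tag{8}$$

in every experiment in which $g$ is independent of $S$ given $D_{<h}$.

**Part III: Each digit leaks.** First run the algorithm on $\Gamma(\tilde g,S)$. By (8), the event $\{\hat J=D_h,\ q_h\le2/M\}$ has probability at most $2/M$.

Next run it on $\Gamma_{z_{D_h},S}$. Applying privacy for each fixed $S$, the same event has probability at most $2e^\epsilon/M+\delta\le\kappa/2+\delta$. By (7), the event

$$\mathcal E_h=\{\hat J=D_h,\ q_h>2/M,\ \tau\in\mathcal T\}$$

then has probability at least $\kappa/2$.

Finally run it on $\Gamma_{z_J,S}$, where $J$ is uniform and independent of $S$. This experiment does not depend on $h$. Conditioned on $J=D_h$, it is the preceding one. Since (8) applies to it,

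$$\mathbb E\big[q_h\mathbf 1\{q_h>2/M,\ \tau\in\mathcal T\}\big]=\mathbb P(\mathcal E_h)\ge\frac\kappa{2M}.$$

A law on $M$ points with an atom $q>2/M$ has relative entropy from the uniform law at least

$$q\ln(Mq)-q+\tfrac1M\ge q\big(\ln2-\tfrac12\big)\ge q/6.$$

Let $\bar O=O$ if $\tau\in\mathcal T$, and $\bar O=(R,\bot)$ otherwise. The last two displays give $I(D_h;\bar O\mid D_{<h})\ge\kappa/(12M)$. The seed $R$ is independent of $S$, and the rest of $\bar O$ takes at most $M|\mathcal T|+1$ values. Summing over $h\le n$ proves (6). ∎

**Corollary 1.** A quantized algorithm that is exact on $\mathcal G_0$ is not $(\epsilon,\delta)$-private on $(\mathcal G_0,0)$ for any player, any finite $\epsilon$ and any $\delta<1$.

**Proof.** Suppose that it is, and take $\beta=(1-\delta)/2$. By exactness and dominated convergence, the accuracy requirement contributes at most $\beta/2$ to (7) for some $T$. There are countably many histories of length $T$. By dominated convergence again, the requirement $\tau\in\mathcal T$ contributes at most $\beta/2$ for some finite $\mathcal T$. Hence (7) holds. Since $\alpha=\mu=0$, (6) holds for every $n$, which is impossible. ∎

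**Remark 3.** Corollary 1 shows that Theorem 1 of [1] and the infinite-horizon part of Theorem 2 of [1] cannot both hold, whatever the quantization interval and trigger coefficient. The gap is in Lemma 1 of [1]. Its constant is chosen after an adjacent pair has been fixed, whereas the definitions of sensitivity and privacy require one constant for all pairs. Guarantees that depend on the pair are not excluded.

**Remark 4.** When $\alpha$ or $\mu$ is positive, Theorem 2 still restricts communication. For fixed $N,\epsilon,\delta,\beta$, reaching accuracy $1/(8M)$ in the games $\Gamma_{z,s}$ takes $\Omega(\ln(1/\max\{\alpha,\mu\}))$ bits as $\max\{\alpha,\mu\}\to0$. Information carried by the triggering times is included in this count.

### 5.2 Arbitrary Messages

We first construct a finite problem that two players cannot solve with both of them private. We then place many copies of it in one game, at decreasing scales.

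**Lemma 2.** For every $\lambda\in(0,\frac12)$ there are $r\in(0,1)$ and smooth $\lambda$-Lipschitz functions $G_0,\dots,G_{q-1}$, vanishing outside $[-\frac14,\frac14]$, with the properties below. Let $w(a,b)$ be the unique solution of $w=G_a(w)+G_b(w)$, and let $\mathcal W$ be the set of these solutions. Put $z(a,b)=(G_a(w),G_b(w))$ at $w=w(a,b)$.

(P1) The intervals $[w-2r,w+2r]$, $w\in\mathcal W$, are disjoint subsets of $[-\frac14,\frac14]$. Every $G_a$ is constant on each of them.

(P2) Every level set of $z$, called a *tile*, is a product set. The function $w$ is not constant.

(P3) For each $a<q-1$ there is $b$ with $z(a,b)=z(a+1,b)$ and $z(b,a)=z(b,a+1)$.

**Proof.** Choose an integer $m\ge2/\lambda$ and put $q=2m+1$. Start with the affine functions

$$G_{2t}(v)=t\quad(0\le t\le m),\qquad G_{2t+1}(v)=t+\frac{v-t}{m+1}\quad(0\le t<m).$$

Then

$$z(2t,0)=z(2t+1,0)=(t,0),\qquad z(2t+1,2m)=z(2t+2,2m)=(t+1,m).$$

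This gives (P3), by symmetry, and shows that $w$ is not constant. By uniqueness of the solution, the level set of $(z_1,z_2)$ is

$$\{a:G_a(z_1+z_2)=z_1\}\times\{b:G_b(z_1+z_2)=z_2\}.$$

Outside an interval containing $\mathcal W$, taper each function linearly to zero with absolute slope at most $\lambda/2$. Rescale both axes equally so that $\mathcal W$ and all supports lie in $(-\frac14,\frac14)$.

For small $r$, there is a smooth nondecreasing $2$-Lipschitz map $\sigma$ that is the identity outside $(-\frac14,\frac14)$ and equals $w$ on $[w-2r,w+2r]$ whenever $w$ is a breakpoint or lies in $\mathcal W$. Replace each $G_a$ by $G_a\circ\sigma$. The new functions are smooth and $\lambda$-Lipschitz, and they satisfy (P1). Their values on $\mathcal W$ are unchanged, so the solutions and tiles are unchanged. ∎

A *two-party protocol* is a finite sequence of messages $Y=(Y_1,\dots,Y_T)$ with predetermined senders. The law of each message depends only on the sender's input and the earlier messages. A public seed can be treated as a first message. Put

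$$\eta_0=\frac1{32q^4},\qquad c_0=\frac{\eta_0^2}{25}.$$

For a joint law $P$ of inputs $(A,B)$ and messages, let $\mathsf SP$ be the law obtained by redrawing $(A,B)$ uniformly in its tile and keeping the messages. The next lemma is the stopping-time argument of [9, 10], applied to our tiles.

**Lemma 3.** Let $P$ be the law of a two-party protocol with $(A,B)$ uniform on $\{0,\dots,q-1\}^2$. If $\mathrm{TV}(P,\mathsf SP)\le\eta_0$, then every estimate of $w(A,B)$ from $Y$ errs with probability greater than $\eta_0$.

**Proof.** Let $\pi_t$ be the posterior of $(A,B)$ after $t$ messages. It is a product law, and each message changes at most one factor.

Property (P3) supplies $2(q-1)$ pairs of inputs $e,e'$, each pair within one tile. The posterior under $\mathsf SP$ gives $e$ and $e'$ equal mass. Hence $\mathbb E|\pi_T(e)-\pi_T(e')|\le2\eta_0$. Since $\pi_t$ is a martingale, the same bound holds at every stopping time bounded by $T$.

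Stop when one factor first has an entry below $1/(2q)$. That factor then has two consecutive entries differing by at least $1/(2q^2)$, while every entry of the other factor is at least $1/(2q)$. So one of our pairs has posterior difference at least $1/(4q^3)$. The probability that this happens by time $T$ is therefore at most $4q^3\cdot2q\cdot2\eta_0=\frac12$.

Otherwise every input has final posterior at least $1/(4q^2)$. Since $w$ is not constant, the error probability is at least $1/(8q^2)>\eta_0$. ∎

We now amplify this small constant. The reduction to one coordinate follows [12, 13].

**Lemma 4.** Consider a two-party protocol with independent uniform inputs $A,B\in\{0,\dots,q-1\}^n$, and let $P_{A,B}$ be the law of its messages. Put $Z=(z(A_h,B_h))_{h\le n}$. Suppose that $(w(A_h,B_h))_{h\le n}$ can be estimated from $Y$ with error probability at most $\beta$. Then every family $(K_z)$ of laws of $Y$ satisfies

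$$\mathbb E\,\mathrm{ov}(P_{A,B},K_Z)\le e^{-c_0n}+2\beta/\eta_0.$$

**Proof.** Let $P$ be the law of $(A,B,Y)$, and let $P'$ be the law obtained by drawing $Y$ from $K_Z$ instead. The left side is $v=\mathrm{ov}(P,P')$. Suppose that the inequality fails. Put $Q=(P\wedge P')/v$ and $\Lambda=\ln(1/v)<c_0n$. Then

$$\mathrm{KL}(Q\|P)\le\Lambda,\qquad\mathrm{KL}(Q\|P')\le\Lambda,$$

and the estimate errs under $Q$ with probability at most $\beta/v<\eta_0/2$. All information quantities below refer to $Q$. Put $V_h=(A_{<h},B_{>h})$. Let $Q_h$ be the law of the inputs $(A_h,B_h)$ together with the messages $(V_h,Y)$.

**Part I: Little is revealed within tiles.** Under $P'$, given $(Z,Y)$, the $2n$ input coordinates are independent and uniform on the sides of their tiles. Write $U$ for the appropriate uniform law. The chain rule gives

$$\sum_h\mathrm{KL}(Q_{A_h|A_{<h},B,Z,Y}\|U)\le\Lambda,\qquad\sum_h\mathrm{KL}(Q_{B_h|B_{>h},A,Z,Y}\|U)\le\Lambda.$$

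By convexity, we may reduce the first conditioning to $(B_h,Z_h,V_h,Y)$ and the second to $(Z_h,V_h,Y)$. Adding the two bounds gives

$$\sum_h\mathrm{KL}(Q_h\|\mathsf SQ_h)\le2\Lambda.\tag{9}$$

The same argument with $P$, without $Z$ and $Y$, gives

$$\sum_h\mathrm{KL}(Q_{A_h,B_h|V_h}\|U)\le2\Lambda,\tag{10}$$

where $U$ is now uniform on all inputs.

**Part II: $Q_h$ is close to a protocol.** Define

$$a_t=I(Y_t;A\mid B,Y_{<t}),\qquad\tilde a_t=\sum_hI(Y_t;A_h\mid B_h,V_h,Y_{<t}),$$

$$b_t=I(Y_t;B\mid A,Y_{<t}),\qquad\tilde b_t=\sum_hI(Y_t;B_h\mid A_h,V_h,Y_{<t}).$$

The $h$th term of $\tilde a_t-\tilde b_t$ is

$$I(Y_t;A_{\le h},B_{>h}\mid Y_{<t})-I(Y_t;A_{<h},B_{\ge h}\mid Y_{<t}).$$

The sum telescopes to $a_t-b_t$. Hence $\tilde a_t-a_t=\tilde b_t-b_t$, and we call this number $e_t$. By the chain rule, and because conditioning reduces entropy,

$$\sum_te_t=\sum_hI(Y;A_h\mid A_{<h},B_{\ge h})-I(Y;A\mid B)\le n\ln q-H(A\mid B)\le\mathrm{KL}(Q_{A,B}\|U).$$

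Let $\mathcal T_A$ and $\mathcal T_B$ be the times at which the holders of $A$ and $B$ speak. Under $P$, a message depends on the inputs only through its sender's. The chain rule for $\mathrm{KL}(Q\|P)$ therefore gives

$$\mathrm{KL}(Q_{A,B}\|U)+\sum_{t\in\mathcal T_A}b_t+\sum_{t\in\mathcal T_B}a_t\le\Lambda.$$

Combining the last two displays,

$$\sum_{t\in\mathcal T_A}\tilde b_t+\sum_{t\in\mathcal T_B}\tilde a_t\le\Lambda.\tag{11}$$

Define a one-coordinate protocol, with law $\tilde P_h$, as follows. The inputs $(A_h,B_h)$ are uniform. The first message is $V_h$, drawn independently from its law under $Q$. Each $Y_t$ is then drawn from $Q_{Y_t|A_h,V_h,Y_{<t}}$ or $Q_{Y_t|B_h,V_h,Y_{<t}}$, according to its sender. By the chain rule, $\sum_h\mathrm{KL}(Q_h\|\tilde P_h)$ is the sum of the left sides of (10) and (11). It is thus at most $3\Lambda$.

**Part III: Contradiction.** Together with (9), this gives an $h$ with

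$$\mathrm{KL}(Q_h\|\tilde P_h)+\mathrm{KL}(Q_h\|\mathsf SQ_h)\le5\Lambda/n<\eta_0^2/5.$$

By Pinsker's inequality, both total variation distances are below $\eta_0/3$. Since $\mathsf S$ does not increase total variation, $\mathrm{TV}(\tilde P_h,\mathsf S\tilde P_h)<\eta_0$. Under $\tilde P_h$, the estimate of $w(A_h,B_h)$ errs with probability below $\eta_0/2+\eta_0/3$. This contradicts Lemma 3. ∎

**Theorem 3.** Let $\rho>0$ and $\omega\in(0,\frac12]$. There are $C,c>0$, depending only on $N,\rho,\omega$, such that the following holds for all $\alpha,\epsilon\ge0$ and $\mu\in[0,\frac12]$. If an algorithm is exact on $\mathcal G_\mu$ and $(\epsilon,\delta_i)$-private for each player $i$ on $(\mathcal G_\mu,\alpha)$, then

$$\sum_{i=1}^N(1-\delta_i)\le1+Ce^{2\epsilon}\alpha^c.\tag{12}$$

Exactness and privacy are needed only for the smooth games with $F_i=\rho u+g_i(x_i)$, $|g_i'-1|\le\omega$, and $g_i(x)=x$ for $|x|\ge\frac14$.

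**Proof. Part I: The games.** Put $\chi=N(1+1/\rho)$ and apply Lemma 2 with $\lambda=\omega/(2\chi)$. Take $L=n\binom N2$ levels, and assign $n$ of them to each pair of players. At each level, both assigned players receive an input in $\{0,\dots,q-1\}$. Let $\xi$ be the collection of all inputs, drawn independently and uniformly.

Let $G_{i,h}$ be the function selected by player $i$'s input at level $h$, or zero if $i$ is not assigned to that level. Let $w_h\in\mathcal W$ solve $w=\sum_iG_{i,h}(w)$. Starting from $E_{i,L+1}=0$, define

$$E_{i,h}(v)=G_{i,h}(v)+\sum_{w\in\mathcal W}rE_{i,h+1}\Big(\frac{v-w}r\Big).$$

By (P1), the inserted copies lie in disjoint intervals on which $G_{i,h}$ is constant. Hence each $E_{i,h}$ is smooth, is $\lambda$-Lipschitz and vanishes outside $[-\frac14,\frac14]$. Moreover,

$$E_{i,h}(w_h+rv)=G_{i,h}(w_h)+rE_{i,h+1}(v)\qquad(|v|\le1).\tag{13}$$

Since $N\lambda<1$, the equation $v=\sum_iE_{i,h}(v)$ has a unique solution $v_h$, and $|v_h|\le\frac14$. By (13), $v_h=w_h+rv_{h+1}$. Thus $v_1$ determines $w_1,\dots,w_L$, by (P1).

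Let $g_i$ be the inverse of $v\mapsto v-\chi E_{i,1}(v)$. It has the properties stated in the theorem, so the game lies in $\mathcal G_{1/2}$. The point

$$x_i^*=v_1-\chi E_{i,1}(v_1)\in[-\tfrac14,\tfrac14]$$

has average $-v_1/\rho$ and satisfies $g_i(x_i^*)=v_1$. Hence $\phi(\mathbf x^*)=0$, and $\mathbf x^*$ is the NE.

Iterating (13) shows that $E_{i,1}$ equals the constant $\sum_hr^{h-1}G_{i,h}(w_h)$ within distance $r^L/2$ of $v_1$. Consequently

$$g_i(x)=x-x_i^*+v_1\qquad\text{for }|x-x_i^*|\le r^L/2,\tag{14}$$

where $v_1$ and $\mathbf x^*$ depend on $\xi$ only through its tiles.

**Part II: Reduction to pairs of players.** Assume $r^L\ge2\alpha$. Draw $\xi'$ by redrawing the inputs of every level uniformly in their tile. Let $\xi^{(i)}$ be $\xi$ with player $i$'s inputs taken from $\xi'$. Define $\xi^{(ij)}$ in the same way for two players. Tiles are product sets, so these operations preserve them. By (14), the games $\xi$ and $\xi^{(i)}$ are $\alpha$-adjacent at $i$.

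Fix a horizon $T$, and let $P_\xi$ be the law of $\Pi^T$. With the densities of Lemma 1(iii), put

$$\varrho_i=\frac{\psi_i(\xi_i',\Pi^T)}{\psi_i(\xi_i,\Pi^T)},\qquad\zeta_i=\min\{1,e^\epsilon\varrho_i\},$$

where $\Pi^T$ is drawn from $P_\xi$. Applying privacy to the set on which the density of $P_\xi$ exceeds $e^\epsilon$ times that of $P_{\xi^{(i)}}$ gives $\mathbb E\zeta_i\ge1-\delta_i$.

Numbers in $[0,1]$ satisfy the Bonferroni inequality $\sum_i\zeta_i\le1+\sum_{i<j}\zeta_i\zeta_j$. Also $\zeta_i\zeta_j\le e^{2\epsilon}\min\{1,\varrho_i\varrho_j\}$. By the product form, $\varrho_i\varrho_j$ is the likelihood ratio of $P_{\xi^{(ij)}}$ to $P_\xi$. Therefore

$$\sum_i(1-\delta_i)\le1+e^{2\epsilon}\sum_{i<j}\mathbb E\,\mathrm{ov}(P_\xi,P_{\xi^{(ij)}}).\tag{15}$$

**Part III: Two players are rarely hidden together.** Fix $i<j$, and condition on the inputs of $\xi$ at all levels not assigned to this pair. By Lemma 1(ii), $\Pi^T$ is then a two-party protocol between player $i$ and the remaining players, with $n$ uniform inputs on each side.

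Player $i$ can estimate $v_1$ by rounding $g_i(x_i^T)$ to the nearest of its finitely many possible values, and so can player $j$. By exactness, each errs with probability at most some $\beta_T\to0$, uniformly over the finitely many games. The two estimates are independent given $\Pi^T$, by Lemma 1(i).

An observer who samples from the conditional law of player $j$'s estimate therefore matches player $i$'s estimate with probability at least $1-2\beta_T$. So $v_1$, and with it every $w_h$, can be estimated from $\Pi^T$ with error probability at most $3\beta_T$.

The average of $P_{\xi^{(ij)}}$ over $\xi'$ depends on the inputs at the $n$ remaining levels only through their tiles. Call it $K_Z$. Concavity of the overlap and Lemma 4 bound each expectation in (15) by $e^{-c_0n}+6\beta_T/\eta_0$. Letting $T\to\infty$ gives

$$\sum_i(1-\delta_i)\le1+\binom N2e^{2\epsilon}e^{-c_0n}.$$

If $\alpha=0$, let $n\to\infty$. Otherwise take the largest $n$ with $r^{n\binom N2}\ge2\alpha$. This gives (12) with $c=c_0/\big(\binom N2\ln\frac1r\big)$. If no $n\ge1$ qualifies, (12) is trivial for large $C$. ∎

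**Corollary 2.** Fix $\epsilon\ge0$ and $\mu\in[0,\frac12]$. For $\alpha=0$, levels $\delta_i\in[0,1]$ are achieved by some exact algorithm if and only if $\sum_i(1-\delta_i)\le1$. The infimum of the common level $\delta$ over algorithms that are exact on $\mathcal G_\mu$ and $(\epsilon,\delta)$-private on $(\mathcal G_\mu,\alpha)$ is as follows.

| Setting | Quantized messages | Arbitrary messages |
|---|---|---|
| $\alpha=0,\ \mu=0$ (as in [1]) | $1$ | $1-1/N$ |
| $\alpha=0,\ \mu>0$ | $1-1/N$ | $1-1/N$ |

For $\alpha>0$, both infima lie between $1-1/N-Ce^{2\epsilon}\alpha^c$ and $1-1/N$.

**Proof.** The lower bounds are Corollary 1 and Theorem 3. For the upper bounds, apply Theorem 1 with $p_i\ge1-\delta_i$, or with $p_i=1/N$. ∎

**Remark 5.** The exponent $c$ is small and depends on $N$. Theorem 3 is sharp as $\alpha\to0$ with $N$ and $\epsilon$ fixed. It gives no useful bound when $\alpha$ is fixed and $N$ is large.

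## 6 Example

The energy consumption game simulated in [1] has $N=5$ and

$$f_i=(x_i-\hat x_i)^2+(0.2\bar x+5)x_i,\qquad\hat x_i=45+5i.$$

Its NE is approximately $(41.54,46.44,51.34,56.24,61.14)$, and each coordinate is more than one unit inside its decision interval. After moving the NE to the origin and dividing the costs by $2.04$, we have $F_i=\rho u+x_i$ with $\rho=0.2/2.04$.

The proof of Theorem 3 uses the costs only through the $F_i$, so it applies to perturbations of this game. Fix any small $\omega>0$, and allow each player to add a smooth function of its own decision with second derivative at most $2.04\,\omega$ in absolute value. Suppose that an algorithm converges on all these games and is $(\epsilon,\delta)$-private for all $0$-adjacent pairs among them. Then $\delta\ge0.8$, for every finite $\epsilon$. Mode C of Algorithm 1 achieves $(0,0.8+\eta)$-privacy on this family for every $\eta\in(0,1)$, with three-symbol messages.

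## 7 Conclusion

We have determined the optimal infinite-horizon privacy of exact NE seeking under the assumptions and adjacency of [1], for public messages and no shared secrets. Every quantized algorithm has $\delta=1$, while real-valued messages attain exactly $1-1/N$. A prescribed adjacency radius or strong monotonicity modulus lets quantized algorithms attain or approach that level. Smaller levels require a change in the problem, such as a radius that is not small, a narrower class of costs, or secret randomness.
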